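# On Binary Classification in Extreme Regions with a Supervised Standardization

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers designed for extreme inputs act on the direction of the input vector, once its margins have been put on a common scale. When the margins are known, empirical risk minimization over a VC class, based on the $k$ largest observations, has excess risk of order $k^{-1/2}$. When they are unknown, the usual remedy is the rank transformation. We prove that this remedy is suboptimal, as is every standardization that ignores the labels, and we construct a rule that learns the standardization together with the classifier. It satisfies an oracle inequality for every VC class and every distribution with continuous margins. If the best classifier has margin exponent $\beta$ and margin-noise exponent $\alpha$, with $\beta\le\alpha\le1$, the excess risk is of order $k^{-1/2}+k^{-2\alpha/(2+2\alpha-\beta)}$. The rule needs no knowledge of the exponents, and this rate is minimax optimal. In particular, the rate for known margins survives exactly when $2\alpha+\beta\ge2$. For a noiseless halfspace and a bounded angular density, the optimal rate is $k^{-2/3}$, whereas no label-free standardization improves on $k^{-1/2}$.

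## 1 Introduction

Let $(X,Y)$ be a random pair in $\mathbb R^d\times\{-1,+1\}$, with posterior probability $\eta(X)=\mathbb P\{Y=1\mid X\}$. In risk monitoring, the predictions that matter most concern inputs with at least one unusually large component. To compare components, one uses their distribution functions $F_1,\dots,F_d$, assumed continuous throughout, and sets
$$V=T(X),\qquad T(x)=\big(1/(1-F_j(x_j))\big)_{j\le d}.$$
A classifier $f$ is then assessed by its risk above a high level $t$,
$$L_t(f)=\mathbb P\{Y\ne f(X)\mid \|V\|>t\}.$$
Jalalzai, Clémençon and Sabourin [8] showed that, under regular variation assumptions, a function of the angle $V/\|V\|$ is asymptotically optimal. Their main result, Theorem 2 in [8], concerns empirical risk minimization (ERM) over angular classifiers forming a class of VC dimension $\nu$. With the $k$ largest observations, the excess risk is $O_{\mathbb P}(\sqrt{\nu/k})$.

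That theorem treats $T$ as known, although the accompanying algorithm estimates it by ranks (see Remark 3 in [8]). The closest later result is due to Clémençon, Jalalzai, Lhaut, Sabourin and Segers [3]; see also the surveys [4, 6]. For rank-based ERM they obtain the order $\log k/\sqrt k$, plus a bias term, under three restrictions. Angles near the faces of the orthant are discarded, every set in the class must have a regular boundary, and an auxiliary class of framing sets must have finite VC dimension.

The present paper determines the best achievable rate when $T$ is unknown. Ranks locate a typical extreme point with relative precision $k^{-1/2}$. Their error, however, behaves like a random walk, and a random walk is cheap to describe. We construct a deterministic list of $e^{O(K)}$ corrections of the ranks, one of which achieves precision $(kK)^{-1/2}$ with high probability. The labels are then used to select a correction. This leads to three results.

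- We prove an oracle inequality with none of the three restrictions above. The lack of knowledge of $T$ costs one explicit term, which involves only the classifier one competes with (Theorem 2).
- Under a boundary condition of the type used in [3], the rate $\sqrt{\nu/k}$ is recovered on the whole sphere, without a logarithm (Corollaries 1 and 2). The extra term is then of order $k^{-2/3}$.
- The resulting rates are minimax optimal. Every method that first standardizes without labels and then fits a VC class, including those of [8] and [3], loses a power of $k$ when $\alpha<1$, and also in the noiseless case with $\alpha=1$ (Theorem 3).

Several ingredients have precedents. Le Morvan and Vert [9] proposed fitting a normalization jointly with a predictor, for a different normalization problem. Our coding lemma is a weighted, finite-sample analogue of the quantization of Brownian motion in the supremum norm [5]. Penalties summed along a chain of approximations appear in [1]. Neighbourhoods of the decision boundary that widen with the radius are used in [3], and our two exponents are versions of those in [11, Chapter 8].

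Section 2 sets up the framework and introduces the corrected rank transformations. Section 3 gives the learning rule and its guarantees, and Section 4 the lower bounds. Section 5 concludes. All proofs are in the Appendix.

## 2 Probabilistic Framework - Preliminary Results

We fix a $p$-norm $\|\cdot\|$, $1\le p\le\infty$. For $u\ge1$, let $p_u=\mathbb P\{\|V\|>u\}$, so that $1/u\le p_u\le d^2/u$. We write $P_u$ and $\mathbb E_u$ for probability and expectation given $\|V\|>u$.

A classifier $g$ on $\mathbb R_+^d\setminus\{0\}$ is *angular* if it is constant along rays. We abbreviate $L_u(g\circ T)$ to $L_u(g)$, so competitors are always given the true margins. Let $\mathcal G$ be a class of angular classifiers of VC dimension at most $\nu$, an integer $\ge1$. All classes satisfy the usual measurability conditions. The letters $C,c$ denote positive absolute constants that may change from line to line. Constants with a numerical subscript are fixed.

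The data are $2n$ independent copies of $(X,Y)$. Given $\delta\in(0,1)$ and an integer $k$, set
$$\ell=\lceil\log(23d/\delta)\rceil,\qquad t=\frac nk,\qquad \varepsilon=\sqrt{\frac{6\ell}{k}},\qquad s=\frac{1-\varepsilon}{1+\varepsilon}\,t,\qquad \kappa=\frac{p_s}{p_t}.$$
We assume $54\ell+\nu\le k\le n/2$, so that $\varepsilon\le1/3$ and $t/2\le s\le t$. The slightly lower level $s$ appears because the region $\{\|V\|>t\}$ is itself unknown. For the maximum norm, $p_s-p_t\le d(1/s-1/t)$, and hence $\kappa\le1+3d\varepsilon$ for every distribution. For any norm, $\kappa=t/s\le1+3\varepsilon$ if $\|V\|$ has an exact Pareto tail above $s$.

### 2.1 Corrected Rank Transformations

Consider one coordinate on the uniform scale $u=1-F_j(x_j)$, where the quantity to recover is $1/u$. Let $U_{(1)}<\dots<U_{(n)}$ be uniform order statistics, and let $r(u)=1+\#\{i:U_{(i)}<u\}$.

**Theorem 1** (DICTIONARIES) *There is an absolute constant $C_0$ such that, for every integer $K\in[\ell,k]$, there exist*

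- *a set $\mathcal T_K$ of maps $\{1,\dots,n+1\}\to(0,\infty)$, depending only on $n,k,\ell,K$, with $\log|\mathcal T_K|\le C_0K$,*
- *an event $\mathcal E_K$ of probability at least $1-6e^{-K}$,*
- *a random set $\mathcal B_K\subset(0,1]$, of length at most $C_0K/n$ on $\mathcal E_K$,*

*with the following properties on $\mathcal E_K\cap\mathcal E_\ell$.*

*(i) Some $\tau\in\mathcal T_K$ satisfies, for all $u\notin\mathcal B_K$,*
$$\big|\log\big(u\,\tau(r(u))\big)\big|\le \frac{C_0}{\sqrt{kK}}\Big(1\vee\frac1{tu}\Big)^{2/3}.$$

*(ii) Every $\tau\in\mathcal T_K$ satisfies the same inequality for all $u\notin\mathcal B_\ell$, with $C_0\sqrt{\ell/k}$ in place of $C_0/\sqrt{kK}$.*

### 2.2 Mass and Noise near the Decision Boundary

An error of standardization changes a prediction only near the decision boundary. For an angular classifier $g$ and $h>0$, define
$$\gamma_g(v)=\inf\{\|y\|_\infty:\ g(e^{y_1}v_1,\dots,e^{y_d}v_d)\ne g(v)\},\qquad B_g(h)=\{v:\gamma_g(v)\le h\|v\|^{2/3}\},$$
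with $\inf\emptyset=\infty$. The function $\gamma_g$ is constant along rays. Set
$$\omega_g(h)=P_s\{V/s\in B_g(h)\},\qquad \widetilde\omega_g(h)=\mathbb E_s\big[|2\eta(X)-1|\,\mathbb 1\{V/s\in B_g(h)\}\big].$$
Both functions are nondecreasing. Since $1=|2\eta-1|+2\min(\eta,1-\eta)$,
$$\widetilde\omega_g\le\omega_g\le\widetilde\omega_g+2L_s(g).\tag{1}$$
The cost of competing with $g$ without knowing the margins will be
$$\Pi_k(g)=\inf_{h>0}\left\{\widetilde\omega_g(h)+\frac{d}{k^2h^2}+\frac{\sqrt d}{k}\int_h^\infty\frac{\sqrt{\omega_g(u)}}{u^2}\,du\right\}.\tag{2}$$
The following condition is not needed for the main theorem. It serves to turn (2) into a rate.

**Assumption 1** (MARGIN EXPONENTS OF $g$) *There are $A\ge1$, $\alpha\in(0,1]$ and $\beta\in[0,\alpha]$ such that $\omega_g(h)\le Ah^\beta$ and $\widetilde\omega_g(h)\le Ah^\alpha$ for all $h>0$.*

**Remark 1** (ON ASSUMPTION 1) Suppose that under $P_s$ the radius $R=\|V\|/s$ is standard Pareto and independent of the angle, as it is in the limit under regular variation. If $P_s\{\gamma_g(V)\le h\}\le Ah$ for all $h$, then $\omega_g(h)\le Ah\,\mathbb ER^{2/3}=3Ah$. Thus a boundary condition of the type used in [3] corresponds to $\alpha=\beta=1$.

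Alternatively, suppose that above $s$ the posterior is an $\alpha$-Hölder function of the angle and $g$ is the Bayes rule. Then Assumption 1 holds with $\beta=0$, whatever the distribution of the angle. Indeed, $|2\eta-1|$ is at most a multiple of $\gamma_g^\alpha$, and $P_s\{R>y\}\le d^2/y$.

## 3 Empirical Risk Minimization with a Supervised Standardization

The learning rule uses dictionaries of geometrically increasing complexity. Call an integer $i\ge0$ a *level* if
$$K_i:=2^i\big(\ell+\lceil\nu/d\rceil\big)\le k,$$
and put $z_i=dK_i$. Moving from one level to the next is charged according to the fraction of predictions that it changes.

---

**Algorithm 1** (ERM with a supervised standardization)

**Input** Data $(X_i,Y_i)_{i\le2n}$, class $\mathcal G$, parameters $k$ and $\delta$.

1. **Standardization.** From the first $n$ inputs, compute $r_j(x)=1+\#\{i\le n:X_{ij}>x_j\}$ and $\widehat T_j(x)=n/(r_j(x)-1)\in[1,\infty]$. For $\tau=(\tau^1,\dots,\tau^d)\in\mathcal T_K^d$, write $\tau(x)=(\tau^j(r_j(x)))_{j\le d}$.

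2. **Truncation.** Let $\widehat R=\{x:\|\widehat T(x)\|>t/(1+\varepsilon)\}$. Among the last $n$ pairs, keep the $m$ pairs whose input lies in $\widehat R$. Let $Q_m$ be their empirical distribution, and set
$$\phi_i(p)=\sqrt{\Big(p+e^{-z_i/\nu}+\frac{z_i}m\Big)\frac{z_i}m}.$$

3. **Optimization.** A *chain* consists of $g\in\mathcal G$, levels $a\le b$, and elements $\tau_i\in\mathcal T_{K_i}^d$ for $a\le i\le b$. Write $f_i=g\circ\tau_i$. Find a chain minimizing $Q_m\{f_b\ne Y\}+C_1\,\mathrm{pen}(Q_m)$, where $C_1$ is a sufficiently large absolute constant and
$$\mathrm{pen}(Q)=\phi_a\big(Q\{f_a\ne Y\}\big)+\sum_{i=a+1}^b\phi_i\big(Q\{f_i\ne f_{i-1}\}\big).$$
If $m=0$, take any chain.

**Output** The classifier $\widehat f=f_b$ and its angular part $\widehat g=g$.

---

The criterion takes finitely many values, so a minimizer exists. Our main result is the following.

**Theorem 2** *For every distribution with continuous margins and every class $\mathcal G$ of VC dimension at most $\nu$, with probability at least $1-\delta$,*
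$$L_t(\widehat f)\le\kappa\inf_{g\in\mathcal G}\left\{L_s(g)+C\left(\sqrt{\frac{L_s(g)D_g}{k}}+\frac{D_g}k+\Pi_k(g)\right)\right\},$$
*where*
$$D_g=\nu\log\frac{e}{L_s(g)\vee(\nu/k)}+d\ell.$$

The left-hand side is the risk of a classifier that can be evaluated on raw inputs. The next statement puts the bound in the form of Theorem 2 in [8].

**Corollary 1** *On the event of Theorem 2,*
$$L_t(\widehat f)\le\inf_{g\in\mathcal G}\{L_t(g)+C\,\Pi_k(g)\}+C\sqrt{\frac{\nu+d\ell}k}+(\kappa-1).\tag{3}$$
*If $g$ satisfies Assumption 1, then*
$$\Pi_k(g)\le CA^{1-\theta/2}\Big(\frac{\sqrt d}{k}\Big)^{\theta},\qquad\text{where}\quad\theta=\frac{2\alpha}{2+2\alpha-\beta}.\tag{4}$$

**Remark 2** (RATES) Take the maximum norm, fix $d,\nu,A,\delta$, and let a minimizer $g$ of $L_t$ over $\mathcal G$ satisfy Assumption 1. The excess risk is then $O(k^{-\min(1/2,\theta)})$, and $\theta\ge1/2$ if and only if $2\alpha+\beta\ge2$. If $\alpha=\beta=1$ and $L_s(g)=0$, Theorem 2 gives $L_t(\widehat f)=O(k^{-2/3})$. The algorithm uses none of $A$, $\alpha$, $\beta$ and $L_s(g)$.

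The guarantees in [3] concern the asymptotic risk of the angular part, which can be bounded as well. Suppose, as in [8], that the law of $(V/u,Y)$ under $P_u$ converges weakly to that of a pair $(V_\infty,Y_\infty)$, where $\|V_\infty\|$ is standard Pareto and independent of the angle. Put $L_{P_\infty}(g)=\mathbb P\{Y_\infty\ne g(V_\infty)\}$. The distance to the limit is measured by
$$\mathrm{bias}=|\kappa-t/s|+\sup_{g\in\mathcal G}|L_t(g)-L_{P_\infty}(g)|+\sup_{g\in\mathcal G,\,h>0}\big|\omega_g(h)-\mathbb P\{V_\infty\in B_g(h)\}\big|.$$

**Corollary 2** *Suppose that $\mathbb P\{\gamma_g(V_\infty)\le h\}\le Ah$ for all $g\in\mathcal G$ and $h>0$. Then, with probability at least $1-\delta$,*
$$L_{P_\infty}(\widehat g)-\inf_{g\in\mathcal G}L_{P_\infty}(g)\le C\left(\sqrt{\frac{\nu+(d+A^2)\ell}{k}}+\mathrm{bias}\right).$$

This bound has no factor $\log k$, covers the whole sphere, and involves only the VC dimension of $\mathcal G$.

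## 4 Lower Bounds

In this section $d=2$ and the norm is the maximum norm. Fix $\alpha\in(0,1]$ and $\beta\in[0,\alpha]$. Call a law of $(V,Y)$ *admissible* if the following two conditions hold.

- Given $\|V\|>t/2$, the radius is exactly Pareto and independent of the pair formed by the angle and the label.
- On that region the Bayes rule is an angular classifier $g_0$. For every $s\in[t/2,t]$, it satisfies Assumption 1 with $A=A_0$, a sufficiently large absolute constant.

Such a law coincides with its limit above $t/2$, so the bounds below owe nothing to slow convergence of the tail.

**Theorem 3** *Let $n\ge110k$, with $k$ larger than a constant depending only on $\alpha,\beta$.*

*(i) There is an admissible law of $(V,Y)$ with the following property. For every learning rule $\widehat f$, even one that knows this law, there are continuous margins under which, with probability at least $1/8$,*
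$$L_t(\widehat f)-L_t(g_0)\ge c\,k^{-\theta}.$$

*(ii) There are two admissible laws with opposite Bayes rules such that every learning rule has, under one of them, excess risk at least $c\,k^{-1/2}$ with probability at least $1/8$.*

*(iii) For every $\nu$ there is an admissible law with the following property. Let $\widehat{\mathcal F}$ be any class of classifiers on $\mathbb R^2$, of VC dimension at most $\nu$, built from $X_1,\dots,X_{2n}$ alone. There are continuous margins under which, with probability at least $1/8$,*
$$\inf_{f\in\widehat{\mathcal F}}L_t(f)-L_t(g_0)\ge c\,(\nu\sqrt k)^{-\alpha}.$$

*When $\alpha=\beta=1$, a single law, independent of $n,k,\nu$, serves in (i) and (iii). It has a bounded angular density, and $Y=\mathrm{sign}(V_1-V_2)$ above $t/2$.*

Parts (i) and (ii), with $\mathcal G=\{g_0,-g_0\}$, show that the rates of Remark 2 cannot be improved as functions of $k$.

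Part (iii) applies to $\widehat{\mathcal F}=\{g\circ\widehat T:g\in\mathcal G\}$ for any label-free estimator $\widehat T$ and any VC class $\mathcal G$, however $g$ is then selected. For $\alpha<1$ one has $\alpha/2<\min(1/2,\theta)$, so all such methods lose a power of $k$. For instance, when $\alpha=\beta=2/3$, they cannot improve on $k^{-1/3}$, while Algorithm 1 achieves $k^{-1/2}$. For the noiseless halfspace, the two rates are $k^{-1/2}$ and $k^{-2/3}$.

## 5 Conclusion

In classification on extreme regions, the labels carry information about the margins, and an optimal rule must use it. Doing so extends the guarantee of [8] to unknown margins, with rates that are sharp in $k$. Our rule splits the sample and searches exponentially large dictionaries, and we make no claim of computational efficiency. The optimal dependence on $d$ and $\delta$ also remains to be determined.

# APPENDIX

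## A Order statistics and deviation inequalities

We use four classical facts.

**(F1)** (Rényi's representation [10].) With $U_{(n+1)}=1$, the variables $E_i=i\log(U_{(i+1)}/U_{(i)})$, $i\le n$, are independent and standard exponential. For $|\lambda|\le1/2$, we have $\mathbb Ee^{\lambda(E_i-1)}=e^{-\lambda}/(1-\lambda)\le e^{\lambda^2}$.

**(F2)** Let $N(u)=\#\{i\le n:U_{(i)}\le u\}$. The process $N(u)/u$ is a reverse martingale [10]. Doob's inequality and the binomial Chernoff bounds therefore give, for $u_0,\lambda\in(0,1]$,
$$\mathbb P\Big\{\sup_{u_0\le u\le1}\Big|\frac{N(u)}{nu}-1\Big|>\lambda\Big\}\le2e^{-nu_0\lambda^2/3}.$$

**(F3)** Let $\mathcal A$ be a class of sets of VC dimension at most $\nu$, with $Q(\Gamma)\le\sigma^2\le1$ for all $\Gamma\in\mathcal A$. Let $Q_m$ be the empirical measure of $m$ independent draws from $Q$. With probability at least $1-e^{-y}$,
$$\sup_{\Gamma\in\mathcal A}|Q_m(\Gamma)-Q(\Gamma)|\le C\left(\sigma\sqrt{\frac{\nu\log(e/\sigma)+y}m}+\frac{\nu\log(e/\sigma)+y}m\right).$$
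This combines the expectation bound of [7], the covering bound for VC classes [13], and Talagrand's inequality [2].

**(F4)** Let $\mathcal F$ be a class of $\{\pm1\}$-valued functions of VC dimension at most $\nu$. For fixed points $\xi_1,\dots,\xi_M$ and independent uniform signs $\epsilon_i$, one has $\mathbb E\sup_{f\in\mathcal F}M^{-1}\sum_i\epsilon_if(\xi_i)\le C\sqrt{\nu/M}$ [13].

**Lemma 1** *Let $\mathcal A$ have VC dimension at most $\nu$, and let $z\ge\nu$. With probability at least $1-e^{-z}$, for all $\Gamma\in\mathcal A$,*
$$|Q_m(\Gamma)-Q(\Gamma)|\le C\sqrt{\Big(Q(\Gamma)+e^{-z/\nu}+\frac zm\Big)\frac zm}.$$

PROOF. For each $j=0,\dots,\lceil z/\nu\rceil$, apply (F3) to $\{\Gamma:Q(\Gamma)\le e^{-j}\}$, with $\sigma^2=e^{-j}$ and $y=4z$. In each case $\nu\log(e/\sigma)\le2z$. The total failure probability is at most $(z+2)e^{-4z}\le e^{-z}$. For every $\Gamma$, one of these $j$ satisfies $Q(\Gamma)\le e^{-j}\le eQ(\Gamma)+e^{-z/\nu}$. ∎

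## B Technical proofs

### Proof of Theorem 1

We first show that a random walk of total variance $O(K)$ can be described, within a constant, by $O(K)$ bits.

**Lemma 2** *Let $1\ge w_K\ge\dots\ge w_n>0$ satisfy $\sum_iw_i^2\le4K$. There is a deterministic set $\mathcal N$ of vectors $(y_K,\dots,y_n)$, with $\log|\mathcal N|\le CK$, such that with probability at least $1-e^{-K}$ some $y\in\mathcal N$ satisfies*
$$\max_{K\le r\le n}\Big|\sum_{i=r}^n\big(w_i(E_i-1)-y_i\big)\Big|\le14.$$

PROOF. Let $\lambda_i$ be the smallest integer power of $2$ that is at least $w_i^2$. Starting from $0$, lay out consecutive half-open intervals $I_K,\dots,I_n$ of lengths $\lambda_K,\dots,\lambda_n$. They lie in $[0,8K)$. Each is a dyadic interval, because the lengths are nonincreasing.

For $j\ge0$, let $\mathcal J_j$ be the family of the $8K2^j$ dyadic intervals of length $2^{-j}$ in $[0,8K)$. For $J\in\mathcal J_j$, put
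$$\Delta_J=\sum_{i:\,I_i\subset J}w_i(E_i-1),\qquad Z_J=2^{j/2}\Delta_J.$$
Let $q_J$ be $2^{j/4}\Delta_J$ rounded to an integer towards zero, and set
$$\Lambda(q)=\sum_{j\ge0}(j+1)\sum_{J\in\mathcal J_j}|q_J|.$$

*The size of $\Lambda(q)$.* The squared coefficients of $Z_J$ sum to at most $1$, so (F1) gives $\mathbb Ee^{|Z_J|/2}\le2e^{1/4}\le3$. Also $2^{j/4}|q_J|\le|Z_J|\mathbb 1\{|Z_J|\ge2^{j/4}\}$. Hence
$$\mathbb E\exp\big(2^{j/4}|q_J|/4\big)\le1+3\exp(-2^{j/4}/4).$$
For fixed $j$ the variables $q_J$ are independent. Thus $S_j=2^{j/4}\sum_{J\in\mathcal J_j}|q_J|$ satisfies
$$\mathbb Ee^{S_j/4}\le\exp\big(24K2^je^{-2^{j/4}/4}\big)\le e^{CK},$$
uniformly in $j$. Now $\Lambda(q)=\sum_j(j+1)2^{-j/4}S_j$, and these weights are summable. Convexity of the exponential gives $\mathbb Ee^{c\Lambda(q)}\le e^{CK}$. By Markov's inequality, $\Lambda(q)\le C_2K$ with probability at least $1-e^{-K}$.

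*Counting.* The number of integer arrays with $\Lambda(q)\le C_2K$ is at most
$$e^{C_2K}\sum_qe^{-\Lambda(q)}=e^{C_2K}\prod_{j\ge0}\Big(1+\frac2{e^{j+1}-1}\Big)^{8K2^j}\le e^{CK}.$$
For $l=0,\dots,8K$, let $G_l$ be the sum of $\Delta_J$ over the first $l$ unit intervals. For $J=[l-1,l)$, the integers $\lfloor G_l\rfloor-\lfloor G_{l-1}\rfloor$ and $q_J$ are both at distance less than $1$ from $\Delta_J$, so they differ by at most $1$. Given $q$, the sequence $(\lfloor G_l\rfloor)_l$ therefore has at most $3^{8K}$ possible values. On $\{\Lambda(q)\le C_2K\}$, the *code* $\big(q,(\lfloor G_l\rfloor)_l\big)$ thus takes at most $e^{CK}$ values.

*Decoding.* By binary expansion of its endpoint, $I_K\cup\dots\cup I_r$ is a disjoint union of initial unit intervals and at most one member of each $\mathcal J_j$, $j\ge1$. These are its maximal dyadic subintervals of length at most $1$, so each $I_i$ with $i\le r$ lies in exactly one of them. Consequently the code determines $\sum_{i\le r}w_i(E_i-1)$ within $1+\sum_{j\ge1}2^{-j/4}<7$, for every $r$. Let $y$ be the vector of increments of these approximations, starting from $0$. Every suffix sum is then approximated within $14$. ∎

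We now prove the theorem. For $i\ge1$, set
$$\rho_i^K=(kK)^{-1/2}(1\vee k/i)^{2/3},\qquad w_i=1/(i\rho_i^K).$$
Both sequences are nonincreasing. Moreover $w_K=(K/k)^{1/6}\le1$, and
$$\sum_iw_i^2\le kK\Big(k^{-4/3}\sum_{i\le k}i^{-2/3}+\sum_{i>k}i^{-2}\Big)\le4K.$$
Let $\mathcal E_K$ be the event on which the conclusion of Lemma 2 holds, together with

(a) $\max_{r\ge K}\big|\sum_{i=r}^nw_i(E_i-1)\big|\le4K$;

(b) $U_{(i)}\le12i/n$ for $K\le i\le n+1$;

(c) $\sum_{i=K}^nE_i\mathbb 1\{w_iE_i>1\}\le130K$.

By Doob's inequality and (F1) with $\lambda=\pm w_i/2$, property (a) fails with probability at most $2e^{-K}$. The same bound holds for (b), by (F2) with $u_0=12K/n$ and $\lambda=1/2$; if $u_0>1$, then (b) is trivial. Finally,
$$\mathbb E\exp\big(\tfrac12E_i\mathbb 1\{w_iE_i>1\}\big)\le1+2e^{-1/(2w_i)}\le1+16w_i^2,$$
so (c) fails with probability at most $e^{64K-65K}$. Hence $\mathbb P(\mathcal E_K)\ge1-6e^{-K}$.

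Define
$$\mathcal B_K=(0,U_{(K)}]\ \cup\bigcup_{K\le i\le n:\ w_iE_i>1}(U_{(i)},U_{(i+1)}].$$
On $\mathcal E_K$, for $i\ge K$, we have $U_{(i+1)}-U_{(i)}\le U_{(i+1)}E_i/i\le24E_i/n$. By (b) and (c), the length of $\mathcal B_K$ is then at most $CK/n$. If $u\notin\mathcal B_K$ and $r=r(u)$, then $r>K$ and $u\le12r/n$, so
$$0\le\log\frac{U_{(r)}}u\le\frac{E_{r-1}}{r-1}\le\rho_{r-1}^K\le2\rho_r^K,\qquad \rho_r^K\le\frac{C}{\sqrt{kK}}\Big(1\vee\frac1{tu}\Big)^{2/3}.\tag{5}$$

By (F1), $-\log U_{(r)}=H_r+W_r$, where
$$H_r=\sum_{i=r}^n\frac1i,\qquad W_r=\sum_{i=r}^n\frac{E_i-1}i=\sum_{i=r}^n\rho_i^Kw_i(E_i-1).$$
Summation by parts shows that, for any positive nonincreasing sequence $(\rho_i)$ and any reals $e_i$,
$$\Big|\sum_{i=r}^n\rho_ie_i\Big|\le2\rho_r\max_{r'\ge r}\Big|\sum_{i=r'}^ne_i\Big|.\tag{6}$$
In particular, on $\mathcal E_\ell$, property (a) gives $|W_r|\le8\ell\rho_r^\ell$ for all $r\ge\ell$.

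To each $y\in\mathcal N$ associate the map $\tau(r)=\exp(H_r+W_r^y)$. Here $W_r^y=0$ for $r\le K$. For $r>K$, $W_r^y$ is the projection of $\sum_{i=r}^n\rho_i^Ky_i$ onto $[-8\ell\rho_r^\ell,8\ell\rho_r^\ell]$. Let $\mathcal T_K$ be the set of these maps.

On $\mathcal E_K\cap\mathcal E_\ell$, take $y$ from Lemma 2. The projection does not increase the distance to $W_r$, so (6) gives $|W_r^y-W_r|\le28\rho_r^K$ for $r>K$. Together with (5), this proves (i). For any $y\in\mathcal N$ and $r>\ell$, we have $|W_r^y-W_r|\le16\ell\rho_r^\ell$. Together with (5) for $K=\ell$, this proves (ii). ∎

### Proof of Theorem 2

**Step 1: the first half of the sample.** For each $j$, the variables $1-F_j(X_{ij})$, $i\le n$, are independent and uniform. For almost every $x$ under the law of $X$, the rank $r_j(x)$ equals $r(1-F_j(x_j))$ computed from these variables. We ignore the exceptional null set.

Apply (F2) to each coordinate, with $u_0=1/(2t)$ and $\lambda=\varepsilon$. Outside an event of probability $2de^{-\ell}$, the following holds for all $j$, with $v=T(x)$:
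$$\frac{v_j}{1+\varepsilon}\le\widehat T_j(x)\le\frac{v_j}{1-\varepsilon}\ \text{ if }v_j\le2t,\qquad \widehat T_j(x)\ge\frac{2t}{1+\varepsilon}\ \text{ if }v_j>2t.$$
If some $v_j$ exceeds $2t$, then $\|v\|>t$ and $x\in\widehat R$. Otherwise, monotonicity of the norm applies to the first pair of inequalities. We obtain
$$\{\|V\|>t\}\subset\{X\in\widehat R\}\subset\{\|V\|>s\}.\tag{7}$$

We also require, in every coordinate, the event $\mathcal E_\ell$ and the events $\mathcal E_{K_i}$ for all levels $i$. This fails with probability at most $18de^{-\ell}$. Put $h_i=C_0/\sqrt{kK_i}$, so that
$$z_i/k=C_0^2d/(kh_i)^2.\tag{8}$$
Theorem 1(i) provides $\tau_i^*\in\mathcal T_{K_i}^d$ such that, on $\{\|V\|>s\}$,
$$\|\log\tau_i^*(X)-\log V\|_\infty\le h_i(\|V\|/s)^{2/3},$$
except on a set of inputs of probability at most $C_0z_i/n$. Logarithms are taken componentwise. Since $p_s\ge k/n$, it follows that for every $g\in\mathcal G$,
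$$P_s\{g\circ\tau_i^*\ne g\circ T\}\le\omega_g(h_i)+C_0\frac{z_i}k,\qquad L_s(g\circ\tau_i^*)\le L_s(g)+\widetilde\omega_g(h_i)+C_0\frac{z_i}k.\tag{9}$$

**Step 2: the second half of the sample.** Condition on a first half for which the events of Step 1 hold. Let $\widehat p=\mathbb P\{X\in\widehat R\}$, and let $Q$ be the law of $(X,Y)$ given $X\in\widehat R$. By (7), $n\widehat p\ge k$. Hence $m\ge k/2$ outside an event of probability $e^{-k/8}\le e^{-\ell}$. Given $m$, the retained pairs are independent with law $Q$.

Fix a level $i\ge1$, $\tau\in\mathcal T_{K_i}^d$ and $\tau'\in\mathcal T_{K_{i-1}}^d$. Consider all sets of pairs $(x,y)$ of the forms
$$\{g\circ\tau\ne y\},\quad\{g\circ\tau\ne g\circ\tau'\},\quad\{g\circ\tau\ne y=g\circ\tau'\},\quad\{g\circ\tau=y\ne g\circ\tau'\},$$
with $g\in\mathcal G$. At level $0$, consider only the first form. On any $N$ points, the trace of such a set is determined by its form and by the values of $g$ at $2N$ points. By Sauer's lemma, the family has VC dimension at most $C\nu$.

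There are at most $e^{2C_0z_i}$ pairs $(\tau,\tau')$, and $z_i\ge\nu$. Apply Lemma 1 with $z$ equal to a large constant multiple of $z_i$, and take a union bound. Outside an event of probability $\sum_ie^{-z_i}\le2e^{-\ell}$, all these sets $\Gamma$, at all levels $i$, satisfy
$$|Q_m(\Gamma)-Q(\Gamma)|\le C\phi_i(Q(\Gamma)).$$
The right-hand side is at most $\frac12(Q(\Gamma)+e^{-z_i/\nu})+Cz_i/m$. Therefore $\phi_i(Q(\Gamma))$ and $\phi_i(Q_m(\Gamma))$ are within an absolute factor of each other. The total failure probability so far is at most $23de^{-\ell}\le\delta$. The rest of the proof is deterministic.

For every chain,
$$\mathbb 1\{f_b\ne y\}=\mathbb 1\{f_a\ne y\}+\sum_{i=a+1}^b\big(\mathbb 1\{f_i\ne y=f_{i-1}\}-\mathbb 1\{f_i=y\ne f_{i-1}\}\big).$$
Both sets in the $i$-th summand are contained in $\{f_i\ne f_{i-1}\}$. Hence, if $C_1$ is large enough, every chain satisfies
$$|Q_m\{f_b\ne Y\}-Q\{f_b\ne Y\}|\le C_1\,\mathrm{pen}(Q_m)\le C\,\mathrm{pen}(Q).$$
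Since $\widehat f$ minimizes the criterion, for every chain,
$$Q\{\widehat f\ne Y\}\le Q_m\{f_b\ne Y\}+C_1\,\mathrm{pen}(Q_m)\le Q\{f_b\ne Y\}+C\,\mathrm{pen}(Q).$$
By (7), $P_t\le(\widehat p/p_t)Q$ and $Q\le(p_s/\widehat p)P_s$ as measures. Also $\phi_i(\mu p)\le\mu\phi_i(p)$ for $\mu\ge1$. Thus, for every chain,
$$L_t(\widehat f)\le\kappa\big\{L_s(f_b)+C\,\mathrm{pen}(P_s)\big\}.\tag{10}$$

**Step 3: choice of a chain.** Fix $g\in\mathcal G$ and $h>0$, and write $L=L_s(g)$. It suffices to prove the bound with $\Pi_k(g)$ replaced by the expression in braces in (2).

Let $a$ be the first level with $z_a\ge D_g$, and let $b$ be the first level $b\ge a$ with $h_b\le h$. The last level has $K_i>k/2$. So if $a$ does not exist, then $D_g>k/2$, and if $b$ does not exist, then $d/(kh)^2>1/(2C_0^2)$ by (8). In both cases the claimed bound exceeds $1$ for large $C$. We may therefore assume that both levels exist.

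Since $z_0\le2D_g$, we have $z_a\le2D_g$. We also have $e^{-z_a/\nu}\le L+\nu/k$. Consecutive terms of the sequence $\sqrt{z_ie^{-z_i/\nu}}$ have ratio at most $\sqrt{2/e}<1$, so
$$\sum_{i\ge a}\sqrt{\frac{z_ie^{-z_i/\nu}}k}\le C\Big(\sqrt{\frac{LD_g}k}+\frac{D_g}k\Big).$$
Apply (10) to the chain $(g,\tau_a^*,\dots,\tau_b^*)$. Bound $P_s\{f_i\ne f_{i-1}\}$ by comparing both classifiers with $g\circ T$. Using (9), $m\ge k/2$ and $z_i=2z_{i-1}$, we get
$$\frac{L_t(\widehat f)}\kappa\le L+\widetilde\omega_g(h)+C\left(\sqrt{\frac{LD_g}k}+\frac{z_b}k+\sum_{i=a}^b\sqrt{\frac{\omega_g(h_i)z_i}k}\right).\tag{11}$$

Suppose first that $b=a$. Then $z_b\le2D_g$. By (1), the single summand is at most
$$\sqrt{\big(\widetilde\omega_g(h)+2L\big)\frac{2D_g}k}\le\widetilde\omega_g(h)+\frac{D_g}k+2\sqrt{\frac{LD_g}k}.$$

Suppose next that $b>a$. Then $h_i>h$ for $a\le i<b$, and (8) gives $z_b/k\le2C_0^2d/(kh)^2$. The last summand in (11) is at most $\sqrt2$ times the preceding one. The intervals $[h_i,\sqrt2h_i)$, $a\le i<b$, are disjoint subsets of $(h,\infty)$. By (8) and monotonicity of $\omega_g$,
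$$\sum_{i=a}^{b-1}\sqrt{\frac{\omega_g(h_i)z_i}k}=\frac{C_0\sqrt d}k\sum_{i=a}^{b-1}\frac{\sqrt{\omega_g(h_i)}}{h_i}\le\frac{C\sqrt d}k\int_h^\infty\frac{\sqrt{\omega_g(u)}}{u^2}\,du.$$
In both cases (11) yields the required bound. ∎

### Proof of Corollary 1

For (3), we may assume $\kappa\le2$ and $d\ell\le k$, since the bound is otherwise trivial. As $\{\|V\|>t\}\subset\{\|V\|>s\}$, we have $\kappa L_s(g)\le L_t(g)+\kappa-1$. On $(0,1]$, $y\log(e/y)\le\min(1,2\sqrt y)$. Hence
$$\sqrt{\frac{L_s(g)D_g}k}+\frac{D_g}k\le C\sqrt{\frac{\nu+d\ell}k},$$
and (3) follows from Theorem 2.

For (4), take $h=(d/(Ak^2))^{1/(2+2\alpha-\beta)}$. The right-hand side of (4) is then $CAh^\alpha$. If $h>1$, it suffices to note that $\Pi_k(g)\le1$. If $h\le1$, the three terms in (2) are at most
$$Ah^\alpha,\qquad Ah^{2\alpha-\beta}\le Ah^\alpha,\qquad \frac{2\sqrt{dA}}k\,h^{\beta/2-1}=2Ah^\alpha.\qquad∎$$

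### Proof of Corollary 2

Work on the event constructed in the proof of Theorem 2. We may assume $\mathrm{bias}\le1$ and $d\ell\le k$. Then $\kappa-1\le3\varepsilon+\mathrm{bias}\le2$.

As in Remark 1, $\omega_g(h)\le3Ah+\mathrm{bias}$ for all $g$ and $h$. Take $h=k^{-1/2}$ in (2), and bound $\omega_g$ by $1$ in the integral. This gives
$$\Pi_k(g)\le(3A+2\sqrt d)/\sqrt k+\mathrm{bias}.$$
By Theorem 1(ii), applied as in (9) to the selected standardization,
$$|L_t(\widehat g)-L_t(\widehat f)|\le\kappa\,P_s\{\widehat f\ne\widehat g\circ T\}\le3\Big(\omega_{\widehat g}\big(C_0\sqrt{\ell/k}\big)+\frac{C_0d\ell}k\Big).$$
Combine these bounds with (3), and replace $L_t$ by $L_{P_\infty}$ at a cost of $2\,\mathrm{bias}$. ∎

### Proof of Theorem 3

We use Assouad's hypercube method [12]. Write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The total variation distance between the corresponding samples of size $2n$ is at most $\sqrt{2n\mathsf H^2(P,P')}$.

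**The standardized law.** Let $\zeta$ be standard exponential. Let $Z$ be independent of $\zeta$, with density $q(z)$ proportional to $e^{z/2}(4-z^2)_+^2$. The function $\sqrt q$ is Lipschitz, supported on $[-2,2]$, and bounded below on $[-1,1]$. By symmetry, $\mathbb Ee^{-Z}=1$. Hence $\mathbb P\{\zeta-Z>x\}=e^{-x}$ for $x\ge2$.

Let $V$ be the standardized version of $(\zeta,\zeta-Z)$, and put $Z^-=\max(0,-Z)$. For $u\ge e^4$,
$$\{\|V\|>u\}=\{\zeta+Z^->\log u\},$$
and $V=(e^\zeta,e^{\zeta-Z})$ on this event. Thus $p_u=\mathbb Ee^{Z^-}/u\le2/u$. Under $P_u$, the radius $\|V\|/u$ is standard Pareto and independent of $Z=\log(V_1/V_2)$, whose density is proportional to $q(z)e^{z^-}$. This applies to all $u\ge t/2$, because $t\ge110$.

Given $h\in(0,1]$, put $N=\lfloor h^{\beta-1}\rfloor$ and $a=h^{\alpha-\beta}$, so that $h^\beta/2\le Nh\le h^\beta$. Let $\varphi:\mathbb R\to\{\pm1\}$ be right-continuous, equal to $-1$ on $(-\infty,0)$, with sign changes exactly at $0,h,\dots,(N-1)h$. Define
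$$\mathbb P\{Y=1\mid\zeta,Z\}=\frac{1+a\varphi(Z)}2,\qquad g_0(v)=\varphi\big(\log(v_1/v_2)\big).$$
Above $t/2$, $\gamma_{g_0}(V)$ is half the distance from $Z$ to the nearest sign change. Therefore
$$P_s\{\gamma_{g_0}(V)\le u\}\le C\min(Nu,\ Nh+u,\ 1).$$
Considering $u\le h$ and $u>h$ separately, this probability is at most $Cu^\beta$, and its product with $a$ is at most $Cu^\alpha$. Integrating over the radius as in Remark 1 shows that the law is admissible. If $\alpha=\beta=1$, then $N=a=1$, and the law is the noiseless one described in the statement.

**The margins.** Let $M\ge1$ be an integer with $Mh\le1/6$. Divide $(\log t,\log t+1]$ into $M$ equal cells. Let $\chi_i$ be the continuous function that vanishes outside cell $i$, equals $1$ on its middle third, and is linear on each of the other two thirds. For $\sigma\in\{0,1\}^M$, put
$$\psi_\sigma(x)=x+h\sum_i\sigma_i\chi_i(x),\qquad X=\big(\psi_\sigma^{-1}(\zeta),\ \zeta-Z\big).$$
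Since $|\psi_\sigma'-1|\le3Mh\le1/2$, the map $\psi_\sigma$ is increasing and maps each cell onto itself. The law of $(V,Y)$ therefore does not depend on $\sigma$. The density of $X$ on $\{x_1>0\}$ and the Bayes rule are
$$\pi_\sigma(x)=\psi_\sigma'(x_1)e^{-\psi_\sigma(x_1)}q\big(\psi_\sigma(x_1)-x_2\big),\qquad f_\sigma^*(x)=\varphi\big(\psi_\sigma(x_1)-x_2\big).$$
Denote the law of $(X,Y)$ by $P^\sigma$.

*Distances.* The densities $\pi_\sigma$ and $\pi_{\sigma'}$ agree unless $x_1$ lies in a cell where $\sigma_i\ne\sigma_i'$. Over such a cell, $|\sqrt{\pi_\sigma}-\sqrt{\pi_{\sigma'}}|\le CMh/\sqrt t$, and both densities vanish outside a region of area $C/M$. Hence
$$\mathsf H^2(\pi_\sigma,\pi_{\sigma'})\le\frac{CMh^2}t\,\#\{i:\sigma_i\ne\sigma_i'\}.\tag{12}$$
Suppose that $\sigma$ and $\sigma'$ differ only in coordinate $i$. The conditional laws of the label then differ only if $x_1$ is in cell $i$ and $x_1-x_2\in[-h,Nh]$. This event has probability at most $CNh/(tM)$, and on it the squared Hellinger distance between the two conditional laws is at most $2a^2$. Therefore
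$$2n\mathsf H^2(P^\sigma,P^{\sigma'})\le Ck\Big(Mh^2+\frac{h^{2\alpha-\beta}}M\Big).\tag{13}$$

*Risks.* Let $\Gamma_i$ be the set of $x$ such that $x_1$ is in the middle third of cell $i$ and $x_1-x_2\in[-h,(N-1)h)$. It has area $Nh/(3M)$ and lies in $\{\|V\|>t\}$. On $\Gamma_i$, we have $\pi_\sigma/p_t\ge c$ and $f_\sigma^*=(-1)^{\sigma_i}f_0^*$.

For a classifier $f$, let $e_i(f)$ be the fraction of the area of $\Gamma_i$ on which $f\ne f_0^*$, and put
$$\Delta_\sigma(f)=\frac1M\sum_{i=1}^M|e_i(f)-\sigma_i|\in[0,1].$$
Under $P^\sigma$,
$$L_t(f)-L_t(g_0)=a\,P_t\{f\ne f_\sigma^*\}\ge c\,h^\alpha\Delta_\sigma(f).\tag{14}$$
We shall use the fact that a $[0,1]$-valued variable with mean at least $1/4$ is at least $1/8$ with probability at least $1/8$.

**Proof of (i).** For a small constant $c_1\in(0,1)$, take
$$h=(c_1/k)^{2/(2+2\alpha-\beta)},\qquad M=\lfloor c_1/(kh^2)\rfloor=\lfloor h^{\alpha-\beta/2-1}\rfloor.$$
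Then $M\ge1$, and $Mh\le h^{\alpha-\beta/2}\le1/6$ for large $k$. The right-hand side of (13) is at most $3Cc_1$, which is at most $1/4$ if $c_1$ is small.

Samples from neighbouring vertices are thus within total variation $1/2$. If $\sigma_i=0$ and $\sigma'$ differs from $\sigma$ only at $i$, this gives
$$\mathbb E^\sigma e_i(\widehat f)+\mathbb E^{\sigma'}\big[1-e_i(\widehat f)\big]\ge1/2.$$
Averaging over $i$ and the vertices shows that $\mathbb E^\sigma\Delta_\sigma(\widehat f)\ge1/4$ for some $\sigma$. The claim follows from (14), since $h^\alpha\ge c_1k^{-\theta}$.

**Proof of (ii).** Take $X=(\zeta,\zeta-Z)$ and $a=1/(8\sqrt k)$. Let the posterior be $(1\pm a\,\mathrm{sign}\,Z)/2$ above $t/2$, and $1/2$ elsewhere. Both laws are admissible, since $\omega_{g_0}(u)\le\min(1,Cu)$. They satisfy $2n\mathsf H^2\le4na^2p_{t/2}\le1/4$, so the samples are within total variation $1/2$. The two excess risks of any classifier sum to $a$. Hence, under one of the two laws, the excess risk is at least $a/2$ with probability at least $1/4$.

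**Proof of (iii).** First let $\mathcal F$ be a fixed class of VC dimension at most $\nu$. Draw $\sigma$ uniformly and, independently, $\xi_i$ uniformly from $\Gamma_i$. Then
$$\Delta_\sigma(f)=\mathbb E_\xi\,\frac1M\sum_i\mathbb 1\{f(\xi_i)\ne(-1)^{\sigma_i}f_0^*(\xi_i)\}.$$
Moving the infimum over $f$ inside $\mathbb E_\xi$ and applying (F4) gives
$$2^{-M}\sum_\sigma\inf_{f\in\mathcal F}\Delta_\sigma(f)\ge\frac12-C\sqrt{\frac\nu M}\ge\frac38,\tag{15}$$
provided that $M=C_3\nu$ for a large integer $C_3$.

Take $h=c_2/(M\sqrt k)$, with $c_2\le1/6$ small. By (12), $2n\mathsf H^2(\pi_\sigma,\pi_0)\le Cc_2^2\le1/64$ for every $\sigma$. The laws of the input sample under $\sigma$ and under $0$ are thus within total variation $1/8$. Since $\widehat{\mathcal F}$ depends only on the inputs, (15) yields
$$2^{-M}\sum_\sigma\mathbb E^\sigma\inf_{f\in\widehat{\mathcal F}}\Delta_\sigma(f)\ \ge\ \mathbb E^0\Big[2^{-M}\sum_\sigma\inf_{f\in\widehat{\mathcal F}}\Delta_\sigma(f)\Big]-\frac18\ \ge\ \frac14.$$
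Some $\sigma$ therefore gives an expectation of at least $1/4$. The claim follows from (14), since $h^\alpha\ge c(\nu\sqrt k)^{-\alpha}$. ∎
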